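# Nonconvex Federated Optimization Can Match the Best Per-Feature Learning Rates without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated adaptive optimizers are meant to find a suitable learning rate for each feature. For nonconvex objectives, no known analysis shows that they compete with the best such rates, and a grid search over $k$ rates takes exponentially many runs. We give a polynomial-time server optimizer that does compete. Let $R$ be a crude bound on $k$, the problem constants and the range of the rates. After a transient polynomial in $R$, the optimizer matches the guarantee of SGD with the best layer-wise, per-feature or full-matrix learning rates, using $O(\log R)$ times as many rounds. It needs only smoothness and bounded variance, and it allows delays, heterogeneous local work and arbitrary participation. With bounded stochastic gradients and dimension at most $R$, a variant attains the tuned stochastic rate within a factor $1+1/R$. We also show that the stochastic rate is minimax optimal up to $\sqrt{\log R}$ and that a polynomial transient is unavoidable. The main idea is to draw learning rates of both signs from a tilted Gaussian law, which turns their selection into an online linear problem.

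## 1 Introduction

In federated learning (FL), a server trains a model on data held by many clients. FedAvg [1] gives all features the same learning rate, which is inefficient when their curvature and noise differ widely. Adaptive server optimizers such as FedAdagrad and FedAdam [2] were introduced to remove this weakness. Sun, Wu, Huang and Zhang [3] extended them to *client-centric* FL, where clients decide when to participate and how much to compute, and reported large empirical gains.

The theory does not account for these gains. The theorem in [3] requires $\eta_l\le\epsilon/(\sqrt T G)$, which keeps all per-feature rates within a constant factor of one scalar. The motivating question therefore remains open, even for a single client:

> **Can an untuned optimizer do as well, on every smooth nonconvex objective, as SGD with the best per-feature learning rates?**

There are two obstacles.

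- **Too many candidates.** One learning rate can be tuned by search at a polylogarithmic cost [4, 5]. A geometric grid for $k$ rates has $\Theta(\log R)^k$ points.
- **Nonconvex feedback.** The loss after one step is a nonconvex function of the rates. Methods that provably compete with the best diagonal preconditioner [6, 7] rely on its convexity.

We overcome both by learning a probability law over the rates. Our contributions are the following.

- We propose CC-FedLift, which matches the tuned SGD bound for all preconditioners in a $k$-dimensional family at once, with an $O(\log R)$ factor in rounds (Theorem 4.1). Neither the factor nor the transient depends on the model dimension.
- With bounded stochastic gradients and dimension at most $R$, we remove the logarithm and recover the tuned leading constant (Theorem 4.2).
- We give a matching lower bound for the stochastic rate, and show that every untuned gradient method needs a polynomial transient, already for two features (Theorem 4.3).

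The results are theoretical. Our transients have large exponents, which we have not optimized, and we report no experiments.

**Organization.** Section 2 sets up the model and the benchmark. Section 3 presents the algorithm and Section 4 its guarantees. Section 5 discusses related work and Section 6 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Client-Centric Federated Learning

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Client $i$ can draw independent unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma_l^2$. Write $\|u\|_M^2=u^\top Mu$. The letters $c,C$ denote positive absolute constants.

The server uses one operation, $\mathrm{Call}(x)$, which posts the point $x$. A client that chooses to participate downloads the posted point, computes as many stochastic gradients there as it likes, and uploads their mean. Uploads belonging to earlier calls are ignored. Times, delays and amounts of local work do not depend on the samples or the posted points, and we condition on them.

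We consider two participation models, with the aggregation rules of [8].

- **Uniform participation**, as in the analysis of [3]. Senders are independent and uniform, and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\sigma_g^2$. A call of size $m$ returns the mean of $m$ uploads. Its variance is at most $(\sigma_g^2+\sigma_l^2)/m$.
- **Arbitrary participation.** Senders follow any fixed schedule in which every client keeps returning. Let $B_i$ count the gradients received from client $i$ during the call. The call ends once $n^{-2}\sum_iB_i^{-1}\le1/m$ and returns the average of the $n$ per-client means. Its variance is at most $\sigma_l^2/m$, however heterogeneous the data are.

In both models, a call returns an estimate of $\nabla f(x)$ that is unbiased given the past.

### 2.2 Per-Feature Learning Rates

Fix symmetric matrices $A_1,\dots,A_k$ with $\sum_jA_j^2\preceq I$, and put $P(p)=\sum_jp_jA_j$. Then $\|P(p)\|_{\rm op}\le\|p\|$.

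Projections onto layers give layer-wise rates, and projections onto coordinates give per-feature rates. An orthonormal basis of the symmetric matrices, divided by $\sqrt d$, gives all preconditioners.

Suppose $-D\preceq\nabla^2f\preceq D$ and $f(x_1)-\inf f\le\Delta$. Consider the update $x_{t+1}=x_t-Pg_t$, where $g_t=\mathrm{Call}(x_t)$. Under the stability condition $PDP\preceq P$, the descent lemma gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_P^2\le\frac{2\Delta}T+v_P,
\qquad
v_P:=\frac1T\sum_{t=1}^T\mathbb E\|P(g_t-\nabla f(x_t))\|_D^2. \tag{1}
$$

Our goal is to obtain (1) for every $P$ from one run that knows neither $P$ nor $D$.

For a client's gradient noise $\zeta$, let $V_l(P)$ be a uniform bound on $\mathbb E\|P\zeta\|_D^2$. Let $V_g(P)$ be a uniform bound on $\frac1n\sum_i\|P(\nabla f_i-\nabla f)\|_D^2$. Then $v_P\le V_P/m$, where

$$
V_P=V_g(P)+V_l(P)/K\quad\text{(uniform)},\qquad V_P=V_l(P)\quad\text{(arbitrary)}.
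$$

Here $K$ is the harmonic mean of the local gradient counts in the uploads that form $g_1,\dots,g_T$.

## 3 Client-Centric Optimization with Learned Rates

### 3.1 Limitations of Existing Adaptive Rules

AdaGrad and Adam set each rate from the size of past gradients. When noise dominates, that size reflects the noise level, whereas the best rates in (1) also depend on curvature.

Hypergradient methods [9] instead descend on $F(z)=f(x-P(z)g)$. This function can be hard to minimize over nonnegative rates. For example, let $E$ be the adjacency matrix of a graph and let

$$
F(z)=-\mathbf 1^\top z+\tfrac12z^\top(I+E)z.
$$

By the Motzkin–Straus theorem [10], $-2\min_{z\ge0}F(z)$ is the independence number of the graph. Adding a multiple of $\|z\|^2$ restores convexity, but charges every feature for the worst negative curvature.

Over *signed* rates this difficulty disappears. For quadratic $F$, the expectation $\mathbb EF(z)$ is linear in $a=\mathbb Ez$ and $W=\mathbb Ezz^\top$, and a Gaussian realizes any $W\succeq aa^\top$. The remaining problem is that the Hessian of a general smooth function can change completely within one step.

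### 3.2 Methodology

Let $[\xi]$ denote $\xi$ truncated to $[-1,1]$. For $b\ge1$ and $0<w\le1/k$, define the compact convex set

$$
\mathcal K=\{(a,W):\ W\succeq b^2aa^\top+wI,\ \ \operatorname{tr}W\le b^2+kw\}.
$$

---

**Algorithm 1: CC-FedLift**

**Input:** $x_1$, $T$, $R$.

Set $w=R^{-11}$, $b^2=4\log(1/w)$, $\eta=R$, $\Gamma=R^2/\sqrt T$ and $(a_1,W_1)=(0,wI)$.

For $t=1,\dots,T$:

1. **Directions.** Get $g_t=\mathrm{Call}(x_t)$. Let $\bar g_t$ be its projection onto the ball of radius $\Gamma$, and set $G_t=\eta\,[A_1\bar g_t,\dots,A_k\bar g_t]$.
2. **Step.** Draw $Z\sim N(0,W_t)$ and put $\xi=a_t^\top W_t^{-1}Z$. Let $z_t=Z$ with probability $(1+[\xi])/2$, and $z_t=-Z$ otherwise. Set $x_{t+1}=x_t-G_tz_t$.
3. **Probe.** Draw an independent copy $(Z',\xi')$ of $(Z,\xi)$, and draw $s\in[w,1]$ with density $1/(s\log(1/w))$. Get $g'=\mathrm{Call}(x_t)$ and $g''=\mathrm{Call}(x_t-sG_tZ')$. With $y=W_t^{-1}((s+\xi')Z'-a_t)$, set
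$$
\hat\ell_t=-\big(G_t^\top g',\ \log(1/w)\operatorname{sym}(G_t^\top g''y^\top)\big).
$$
4. **Learn.** Let $(a_{t+1},W_{t+1})$ be the Euclidean projection onto $\mathcal K$ of
$$
(a_t,W_t)-b^2\hat\ell_t\Big/\sqrt{\textstyle\sum_{r\le t}\|\hat\ell_r\|^2},\qquad 0/0:=0.
$$

**Return** $\hat x$, drawn uniformly from $x_1,\dots,x_T$.

---

#### 3.2.1 Workflow

Each iteration makes three calls and uses no function values. The server draws Gaussian rates and chooses their common sign with a slightly biased coin. It then measures how the expected loss responds to $(a,W)$ and takes an online gradient step. The projection is a semidefinite program of size $O(k)$. For layer-wise rates, the optimizer stores $O(d+k^2)$ numbers.

#### 3.2.2 Key Algorithmic Designs

**(a) Lifting.** A fixed rate vector $p$ in the unit ball corresponds to $(p,\,b^2pp^\top+wI)\in\mathcal K$. Thus one convex set contains all competitors.

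**(b) A linear tilt.** The coin multiplies the Gaussian density by $1+[\xi]$. Under the weight $1+\xi$, the expected change of *any* smooth $F$ equals $\langle\nabla F(0),a\rangle+\langle\Lambda,W\rangle$, where $\Lambda$ is a signed average of Hessians (Lemma A.1). Every curvature bound for $f$ therefore also bounds $\Lambda$.

**(c) Inflation by $b$.** The weight $1+\xi$ can be negative. The constraint $W\succeq b^2aa^\top$ makes this rare, and it is the only source of the logarithm in the rate.

## 4 Convergence Analysis

Throughout, $R$ is an integer larger than an absolute constant, and $k\le R$.

**Assumption 1 (Smoothness).** For some matrix $0\preceq D\preceq RI$ and all $x,x'$,
$$
|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le\tfrac12\|x'-x\|_D^2.
$$
Moreover $f(x_1)-\inf f\le\Delta$, where $1/R\le\Delta\le R$.

**Assumption 2 (Buffer Size).** Each call has conditional variance at most $R/T$.

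Under uniform participation, Assumption 2 holds if $m\ge(\sigma_g^2+\sigma_l^2)T/R$. Under arbitrary participation, $\sigma_g$ can be dropped. The competitors form the set
$$
\mathcal P_R=\{P(p):\ \|p\|\le R,\ P(p)\succeq I/R\}.
$$

**Theorem 4.1 (Matching every preconditioner).** *Let Assumptions 1 and 2 hold, and let $T\ge R^{68}$. For every $P\in\mathcal P_R$ with $PDP\preceq P$, Algorithm 1 satisfies*
$$
\big(\mathbb E\|\nabla f(\hat x)\|_P\big)^2\le\frac{C\Delta\log R}{T}+2v_P .
$$

The proof is in Appendix B. The algorithm does not use $D$, so the bound holds for every valid $D$. Taking $R=\lfloor T^{1/68}\rfloor$ removes $R$ from its inputs.

**Corollary 4.1.1 (Convergence rate).** *Let $P\succ0$, and put*
$$
L_P=\|P^{1/2}DP^{1/2}\|_{\rm op},\qquad
\alpha=\min\Big\{\frac1{L_P},\sqrt{\frac{m\Delta\log R}{TV_P}}\Big\}.
$$
*In the setting of Theorem 4.1, if $\alpha P\in\mathcal P_R$, then*
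$$
\big(\mathbb E\|\nabla f(\hat x)\|_P\big)^2\le C\left(\frac{L_P\Delta\log R}{T}+\sqrt{\frac{\Delta V_P\log R}{mT}}\right).
$$

**Remark 4.1.1 (What does system heterogeneity cost?).** Suppose at most $\tau$ other uploads arrive between a client's download and its upload. Then a call ignores at most $\tau$ uploads, so uniform participation needs at most $3T(m+\tau)$ uploads in total. The speedup is linear in $m$, and also in $K$ for the local noise. Under arbitrary participation, the method takes as long as $3T$ steps of Malenia SGD [8] with the same stopping rule, and has no error floor.

The logarithm can be removed when $d\le R$ and stochastic gradients are bounded, as they are in [3]. Fix an integer $m\ge R^{30}$, set $T=R^{60}m$, and change Algorithm 1 as follows.

- Use $b=1$, $\eta=R^{-29}$ and no clipping. Keep $w=R^{-11}$.
- Draw $z_t\sim N(a_t,W_t-a_ta_t^\top)$.
- Add a fresh $N(0,\rho^2I_d)$ vector to each posted point, where $\rho=R^{-20}/\sqrt m$.
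- Use size $m$ for the direction call and $m'=\lceil m/R^2\rceil$ for the two probes.

This variant uses $N=T(m+2m')$ accepted uploads.

**Theorem 4.2 (The tuned constant).** *Assume uniform participation, Assumption 1 and $d\le R$. Suppose all stochastic gradients have norm at most $R$. For every $P\in\mathcal P_R$, the variant satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_P^2\le\Big(1+\frac1R\Big)\frac{\Delta+V_P/2}{\sqrt N}.
$$
*Consequently, for every $P$ with $\sqrt{2\Delta/V_P}\,P\in\mathcal P_R$, the left side is at most $(1+1/R)\sqrt{2\Delta V_P/N}$.*

The proof is in Appendix C. The quantity $\sqrt{2\Delta V_P/N}$ is the leading term, constant included, that the descent lemma gives for SGD with the best multiple of $P$.

**Remark 4.2.1 (Comparison with AdaGrad).** Let $D=\operatorname{diag}(L_j)$, and let an upload have variance at most $\sigma_j^2$ in coordinate $j$. The leading term of the AdaGrad bounds in [11, 12] on $\mathbb E\|\nabla f\|_1$ is at best of order $(\Delta\|L\|_1\|\sigma\|_1^2/N)^{1/4}$.

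Take $p_j=(L_j\sigma_j^2)^{-1/3}$ and $R$ large enough. Theorem 4.2 and Cauchy–Schwarz give
$$
\mathbb E\|\nabla f(\hat x)\|_1\le C\,(\Delta S^3/N)^{1/4},\qquad S=\sum_j(L_j\sigma_j^2)^{1/3}.
$$
By Hölder's inequality, $S^3\le\|L\|_1\|\sigma\|_1^2$. The gap is unbounded: for $L=(1,\delta^2)$ and $\sigma=(\delta,1)$, the left side is $8\delta^2$ and the right side exceeds $1$.

**Theorem 4.3 (Lower bounds).**

*(a) Fix positive $\Delta$ and $L_j,\sigma_j,p_j$ for $k$ layers, and put $V=\sum_jp_j^2L_j\sigma_j^2$. For all large $N$ and sufficiently wide layers, there is a distribution over problems with identical clients, gap at most $\Delta$, layer smoothness $L_j$ and layer noise variances at most $\sigma_j^2$, such that every algorithm using $N$ stochastic gradients has*
$$
\big(\mathbb E\|\nabla f(\hat x)\|_{P(p)}\big)^2\ge c\sqrt{\Delta V/N}.
$$
*This holds even if the algorithm knows all these parameters.*

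*(b) Let $\kappa\ge5$. For every randomized algorithm making at most $\sqrt{\kappa-1}/8$ exact gradient queries, there is a function on $\mathbb R^2$ with gap at most $5/2$ and smoothness matrix $D\in\{\operatorname{diag}(2,2\kappa),\operatorname{diag}(2\kappa,2)\}$ such that*
$$
\big(\mathbb E\|\nabla f(\hat x)\|_{D^{-1}}\big)^2\ge1/32 .
$$

The proof is in Appendix D. Part (a) is a direct-sum consequence of [13].

**Remark 4.3.1 (What is optimal?).** In the setting of (a), take $K=1$ and $m=\lceil T/\sqrt R\rceil$. Once $R$ exceeds a polynomial in $k$, the fixed parameters and their inverses, Corollary 4.1.1 applies and its second term dominates. Thus one algorithm is minimax optimal up to $\sqrt{\log R}$ for all these layer-wise geometries.

In the setting of (b), gradient descent with $P=D^{-1}$ has error at most $5/T$ by (1). No untuned gradient method can satisfy Theorem 4.1 with a transient of $o(\sqrt R)$.

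## 5 Related Work

### 5.1 Adaptive Optimization Approaches

Attia and Koren [4] and Khaled and Jin [5] match nonconvex SGD with one tuned scalar rate up to polylogarithmic factors. Zhuang, Cutkosky and Orabona [14] learn stochastic step sizes, including per-coordinate ones, from convex surrogates that require the smoothness constant. For convex stochastic problems, Carmon and Hinder [15] show that an unknown initial distance forces a loss growing with the logarithm of its range. Theorem 4.2 has no such loss.

The closest results compete with the best diagonal preconditioner for deterministic convex objectives. Kunstner et al. [6] lose a factor $O(\sqrt d)$. Gao et al. [7] remove that factor asymptotically by online learning on hypergradient feedback. We follow their view of step-size selection as online learning. To our knowledge, Theorem 4.1 is the first such guarantee with a logarithmic factor and a polynomial transient for general smooth nonconvex objectives, with or without noise.

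Several ingredients have precedents. Semidefinite lifting with Gaussian rounding is classical [16]. Gaussian surrogates with Stein-type Hessian estimates appear in bandit convex optimization [17]. Cutkosky, Mehta and Orabona [18] use a randomly placed gradient to express a nonconvex decrease as a linear loss. Our new step is to combine the lift with a linear tilt, so that the linear loss inherits every competitor's curvature bound.

### 5.2 Federated Adaptive Optimization

Adaptive server rules were introduced in [2]. They have been extended to asynchronous clients [3], combined with variance reduction [19], and studied across smoothness regimes [20]. Ringmaster LMO [21] has a parameter-agnostic asynchronous variant for a prescribed norm. These analyses do not compete with an unknown best preconditioner.

### 5.3 System Heterogeneity Aware FL

Optimal time complexities in the Euclidean norm are known for heterogeneous and time-varying workers [8, 22, 23]. Our calls are the Rennala and Malenia rules of [8], and we claim no novelty for them. Our contribution is the server optimizer that uses these calls.

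## 6 Conclusion

For smooth nonconvex objectives, many learning rates can be learned at a logarithmic cost after a polynomial transient. In the noisy regime of Theorem 4.2, the cost tends to one. Three questions remain: the true exponent of the transient, whether the logarithm is needed in unbounded dimension, and whether $O(k)$ memory can replace the matrix $W$.

## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[3] J. Sun, X. Wu, H. Huang, A. Zhang. Client-centric federated adaptive optimization. arXiv:2501.09946.

[4] A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.

[5] A. Khaled, C. Jin. Tuning-free stochastic optimization. ICML, 2024.

[6] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.

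[7] W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. COLT, 2025.

[8] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[9] A. G. Baydin et al. Online learning rate adaptation with hypergradient descent. ICLR, 2018.

[10] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

[11] R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD. COLT, 2025.

[12] Y. Liu, R. Pan, T. Zhang. AdaGrad under anisotropic smoothness. ICLR, 2025.

[13] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[14] Z. Zhuang, A. Cutkosky, F. Orabona. Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. ICML, 2019.

[15] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

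[16] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.

[17] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.

[18] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[19] S. M. R. K. Howlader, X. Chen, Y. Xie, L. Liu. FedAdaVR. arXiv:2601.22204.

[20] Z. Wang, A. Dadras, A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716.

[21] A. Sadiev, A. Maranjyan, I. Ilin, P. Richtárik. Ringmaster LMO. arXiv:2605.18174.

[22] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.

[23] A. Maranjyan, P. Richtárik. Ringleader ASGD. arXiv:2509.22860.

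# Appendix

Appendix A proves a regret inequality for random learning rates. Appendices B and C derive the upper bounds from it, and Appendix D proves the lower bounds. Assumption 1 implies that $\nabla f$ is $R$-Lipschitz, which we use throughout.

## A A Regret Inequality for Random Learning Rates

**Lemma A.1 (Tilted Gaussian identities).** *Let $F:\mathbb R^k\to\mathbb R$ have a Lipschitz gradient. Let $W\succ0$, $Z\sim N(0,W)$ and $\xi=a^\top W^{-1}Z$. Then*
$$
\mathbb E[(F(Z)-F(0))(1+\xi)]=\langle\nabla F(0),a\rangle+\int_0^1\mathbb E\big[(s+\xi)\langle W,\nabla^2F(sZ)\rangle\big]\,ds. \tag{2}
$$
*For $s>0$ and $y=W^{-1}((s+\xi)Z-a)$,*
$$
\mathbb E[\nabla F(sZ)\,y^\top]=s\,\mathbb E[(s+\xi)\nabla^2F(sZ)]. \tag{3}
$$

*Proof.* The Hessian exists almost everywhere and is bounded. We use Gaussian integration by parts,
$$
\mathbb E[\varphi(Z)Z]=W\,\mathbb E\nabla\varphi(Z),
$$
which is valid for locally Lipschitz $\varphi$ whose gradient grows at most polynomially. Put $J_s=\langle W,\nabla^2F(sZ)\rangle$. First,
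$$
\frac d{ds}\mathbb EF(sZ)=\mathbb E\langle\nabla F(sZ),Z\rangle=s\,\mathbb EJ_s .
$$

Next let $\psi(s)=\mathbb E\langle\nabla F(sZ),a\rangle$. Integration by parts gives $\mathbb E[F(sZ)\xi]=s\psi(s)$. Differentiating and integrating by parts again,
$$
(s\psi)'=\mathbb E[\langle\nabla F(sZ),Z\rangle\xi]=s\,\mathbb E[J_s\xi]+\psi(s).
$$
Hence $\psi'(s)=\mathbb E[J_s\xi]$ for $s>0$. The function $\psi$ is continuous, with $\psi(0)=\langle\nabla F(0),a\rangle$ and $\psi(1)=\mathbb E[(F(Z)-F(0))\xi]$. Integrating both derivatives over $[0,1]$ proves (2).

Finally, applying integration by parts to $(s+\xi)\varphi$ gives $\mathbb E[\varphi(Z)y]=\mathbb E[(s+\xi)\nabla\varphi(Z)]$. Taking $\varphi(Z)=\partial_iF(sZ)$ for each $i$ proves (3). ∎

Let $\mathbb E_t$ denote expectation given everything through Step 1 of iteration $t$. Let $v$ bound the variance of the probe calls, and let $\gamma_t\ge\|G_t\|_F$ be determined by that time. Define
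$$
\nabla_t=\nabla f(x_t),\qquad h_t=\|\nabla_t\|+\sqrt v+bR\gamma_t,\qquad F_t(z)=f(x_t-G_tz),
$$
$$
\Lambda_t=\int_w^1\mathbb E_t[(s+\xi)\nabla^2F_t(sZ)]\,ds,\qquad
\ell_t(a,W)=\langle\nabla F_t(0),a\rangle+\langle\Lambda_t,W\rangle .
$$
In $\Lambda_t$, the pair $(Z,\xi)$ has the law determined by $(a_t,W_t)$. Thus $\ell_t$ is linear in its arguments.

Assumption 1 gives, almost everywhere,
$$
-G_t^\top DG_t\preceq\nabla^2F_t\preceq G_t^\top DG_t. \tag{4}
$$
Every $(a,W)\in\mathcal K$ satisfies
$$
\|a\|\le1,\qquad \operatorname{tr}W\le2b^2,\qquad W\succeq wI,\qquad a^\top W^{-1}a\le b^{-2}. \tag{5}
$$
In particular, $\xi$ is a centered Gaussian with variance at most $b^{-2}$.

**Lemma A.2 (Feedback).** *We have $\mathbb E_t\hat\ell_t=(\nabla F_t(0),\Lambda_t)$ and*
$$
\mathbb E_t\|\hat\ell_t\|^2\le C\,\frac kw\log^2(1/w)\,\gamma_t^2h_t^2 .
$$

*Proof.* The vectors $-G_t^\top g'$ and $-G_t^\top g''$ are conditionally unbiased for $\nabla F_t(0)$ and $\nabla F_t(sZ')$. The first claim follows from (3), since the density of $s$ cancels the factor $s$.

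For the second claim, $\mathbb E_t\|g'\|^2\le h_t^2$. Given $(s,Z')$, the second moment of $g''$ is at most $(\|\nabla_t\|+R\gamma_t\|Z'\|)^2+v$. By (5),
$$
\|y\|\le w^{-1/2}\big((1+|\xi'|)\|W_t^{-1/2}Z'\|+1\big).
$$
Gaussian moment bounds give $\mathbb E_t\|y\|^4\le Ck^2/w^2$ and $\mathbb E_t\|Z'\|^4\le Cb^4$. Cauchy–Schwarz completes the proof. ∎

**Lemma A.3 (Regret inequality).** *For every fixed $q\in\mathbb R^k$ with $\|q\|\le1$,*
$$
\sum_t\mathbb E\langle\nabla_t,G_tq\rangle\le\Delta+\beta\sum_t\mathbb E\|G_tq\|_D^2+C\sum_t\mathbb Ee_t+Cb^2\,\mathbb E\sqrt{\sum_t\|\hat\ell_t\|^2} \tag{6}
$$
*in each of the following cases.*

*(i) The step is as in Algorithm 1. Here $\beta=b^2$ and $e_t=bw\gamma_th_t$.*

*(ii) We have $b=1$, $z_t\sim N(a_t,W_t-a_ta_t^\top)$, and $\nabla^2f$ is $M$-Lipschitz in operator norm. Here $\beta=1/2$ and $e_t=wR\gamma_t^2+\min\{M\gamma_t^3,R\gamma_t^2\}$.*

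*Proof.* Put $W_*=b^2qq^\top+wI$, so that $(q,W_*)\in\mathcal K$. We first establish
$$
\mathbb E_tf(x_{t+1})-f(x_t)\le\ell_t(a_t,W_t)+Ce_t, \tag{7}
$$
$$
\ell_t(q,W_*)\le-\langle\nabla_t,G_tq\rangle+\beta\|G_tq\|_D^2+Ce_t. \tag{8}
$$

*Case (i).* Since $[\xi]$ is odd in $Z$, the law of $z_t$ has density $1+[\xi]$ relative to $N(0,W_t)$. Also
$$
\mathbb E_t(\xi-[\xi])^2\le\int_0^\infty4u\,e^{-b^2(1+u)^2/2}\,du\le4b^{-4}e^{-b^2/2}\le w^2 .
$$
By smoothness and (5), the conditional $L^2$ norm of $F_t(Z)-F_t(0)$ is at most
$$
C(b\gamma_t\|\nabla_t\|+b^2R\gamma_t^2)\le Cb\gamma_th_t.
$$
Replacing $[\xi]$ by $\xi$ therefore changes the expected increment by at most $Ce_t$. Now apply (2). By (4) and (5), the part of its integral over $[0,w]$ is at most $Cwb^2R\gamma_t^2\le Ce_t$ in absolute value. This proves (7).

We have $\int_0^1\mathbb E_t|s+\xi|\,ds\le\frac12+\frac1b\le1$. Hence (4) gives $\Lambda_t\preceq G_t^\top DG_t$, and
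$$
\langle\Lambda_t,W_*\rangle\le b^2\|G_tq\|_D^2+wR\gamma_t^2 .
$$
This proves (8).

*Case (ii).* Put $H=\nabla^2F_t(0)$ and $\delta=\min\{M\gamma_t^3,R\gamma_t^2\}$. Then
$$
\|\nabla^2F_t(z)-H\|_{\rm op}\le2\delta(1+\|z\|).
$$
The first two moments of $z_t$ are $a_t$ and $W_t$. By Taylor's theorem, the expected increment is within $C\delta$ of $\langle\nabla F_t(0),a_t\rangle+\frac12\langle H,W_t\rangle$. Since $\mathbb E_t\xi=0$, we also have
$$
\|\Lambda_t-\tfrac12(1-w^2)H\|_{\rm op}\le C\delta.
$$
Together with (4) and (5), these estimates prove (7) and (8).

*Summation.* The set $\mathcal K$ has diameter at most $Cb^2$. For projected online gradient descent with nonincreasing steps $\alpha_t$, the regret against any point is at most
$$
\frac{\operatorname{diam}(\mathcal K)^2}{2\alpha_T}+\frac12\sum_t\alpha_t\|\hat\ell_t\|^2 .
$$
For the steps in Step 4, this is at most $Cb^2\sqrt{\sum_t\|\hat\ell_t\|^2}$ on every sample path. By Lemma A.2, its expectation bounds $\sum_t\mathbb E[\ell_t(a_t,W_t)-\ell_t(q,W_*)]$. Sum (7), use $f(x_{T+1})-f(x_1)\ge-\Delta$, and apply (8). ∎

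## B Proof of Theorem 4.1 and Corollary 4.1.1

Fix $P=P(p)\in\mathcal P_R$ with $PDP\preceq P$. Note that $I/R\preceq P\preceq RI$. Define
$$
u_t=\|\nabla_t\|,\qquad r_t=\|\nabla_t\|_P,\qquad \theta_t=\min\{1,\Gamma/u_t\},\qquad X=\sum_t\mathbb E[\theta_tr_t^2].
$$
We apply Lemma A.3(i) with
$$
v=R/T,\qquad \gamma_t=\gamma:=R^3/\sqrt T,\qquad q=p/(8b^2R).
$$
Then $G_tq=P\bar g_t/(8b^2)$. All steps have finite moments, so $X<\infty$. Since $b^2=44\log R$, any fixed power of $b$ times an absolute constant is at most $R$ for large $R$.

**Step 1: clipping.** Condition on the past before $g_t$, and put $\zeta=g_t-\nabla_t$. We claim that
$$
\mathbb E\langle\nabla_t,P\bar g_t\rangle\ge\tfrac34\theta_tr_t^2-\frac\Delta T,
\qquad
\mathbb E\|P\bar g_t\|_D^2\le2\theta_tr_t^2+\mathbb E\|P\zeta\|_D^2. \tag{9}
$$

Suppose first that $u_t\le\Gamma/2$. Then $\theta_t=1$ and
$$
\|\bar g_t-g_t\|\le(\|\zeta\|-\Gamma/2)_+\le\|\zeta\|^2/(2\Gamma).
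$$
Therefore
$$
\|\mathbb E\bar g_t-\nabla_t\|_P^2\le\frac{Rv^2}{4\Gamma^2}=\frac1{4RT}\le\frac\Delta T.
$$
Young's inequality gives the first claim. The second follows from $\|P\bar g_t\|_D\le\|Pg_t\|_D$, unbiasedness and $PDP\preceq P$.

Suppose next that $u_t>\Gamma/2$, so that $\theta_tr_t\ge\Gamma/(2\sqrt R)$. The projection of $\nabla_t$ is $\theta_t\nabla_t$, and projection is nonexpansive. For $R\ge64$,
$$
\big(\mathbb E\|\bar g_t-\theta_t\nabla_t\|_P^2\big)^{1/2}\le\sqrt{Rv}\le\theta_tr_t/4 .
$$
This gives the first claim. It also gives the second, because
$$
\mathbb E\|P\bar g_t\|_D^2\le\mathbb E\|\bar g_t\|_P^2\le\tfrac{25}{16}\theta_t^2r_t^2 .
$$

**Step 2: the errors $e_t$.** If $u_t>\Gamma$, then $\theta_tr_t^2\ge\Gamma u_t/R$. Hence $\sum_t\mathbb Eu_t\le T\Gamma+RX/\Gamma$. Since $T\gamma^2=R^6$ and $\sqrt v\le\gamma$,
$$
U:=\gamma\sum_t\mathbb Eh_t\le R^5+R^2X+2bR^7\le R^8(1+X).
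$$
It follows that
$$
C\sum_t\mathbb Ee_t=CbwU\le R^{-2}(1+X).
$$

**Step 3: the regret.** Let $h_*=\max_{t\le T}h_t$. Smoothness gives $u_1^2\le2R\Delta$ and $u_{t+1}\le u_t+R\gamma\|z_t\|$. Also $\mathbb E_t\|z_t\|^2\le2b^2$. Summing the resulting bounds on the increments of $u_t^2$,
$$
\mathbb E\max_tu_t^2\le2R^2+\sum_t\mathbb E\big[3bR\gamma u_t+2b^2R^2\gamma^2\big]\le2R^2+3bRU .
$$
Moreover $(\sqrt v+bR\gamma)^2\le4bRU$. Thus $\mathbb Eh_*^2\le R^{10}(1+X)$.

By Cauchy–Schwarz and Lemma A.2,
$$
\mathbb E\sqrt{\sum_t\|\hat\ell_t\|^2}
\le\sqrt{\mathbb Eh_*\cdot\sum_t\mathbb E\frac{\|\hat\ell_t\|^2}{h_t}}
\le C\sqrt{k/w}\,\log(1/w)\sqrt{\gamma U\,\mathbb Eh_*}.
$$
Since $\sqrt{k/w}\le R^6$, the last term of (6) is at most
$$
R^{15}T^{-1/4}(1+X)^{3/4}\le R^{-2}(1+X),
$$
where we used $T\ge R^{68}$.

**Step 4: conclusion.** Multiply (6) by $8b^2$ and insert (9) and Steps 2 and 3:
$$
\tfrac34X-\Delta\le8b^2\Delta+\tfrac18(2X+Tv_P)+16b^2R^{-2}(1+X).
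$$
For large $R$ we have $16b^2R^{-2}\le1/R\le\min\{\Delta,1/4\}$. Hence
$$
X\le36b^2\Delta+Tv_P/2 .
$$
Since $Tv_P\le TRv=R^2$, this also shows that $X\le R^3$.

If $u_t\le\Gamma$, then $r_t^2=\theta_tr_t^2$. Otherwise $r_t\le\sqrt R\,\theta_tr_t^2/\Gamma$. Therefore
$$
\mathbb E\|\nabla f(\hat x)\|_P\le\sqrt{\frac XT}+\frac{\sqrt R\,X}{\Gamma T}\le2\sqrt{\frac XT}.
$$
Squaring gives the bound $144b^2\Delta/T+2v_P$, which proves the theorem.

For the corollary, apply the theorem to $\alpha P$. This matrix is stable because $\alpha L_P\le1$, and $v_{\alpha P}\le\alpha^2V_P/m$. Divide the resulting bound by $\alpha$. ∎

## C Proof of Theorem 4.2

**Smoothing.** Let $\tilde f(x)=\mathbb Ef(x+\rho\omega)$ with $\omega\sim N(0,I_d)$. The perturbed calls are unbiased for $\nabla\tilde f$, so we apply Appendix A to $\tilde f$. This function has the following properties.

- It satisfies the smoothness inequality with the same $D$.
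- Its initial gap is at most $\Delta+R^2\rho^2/2$.
- It satisfies $\|\nabla\tilde f-\nabla f\|\le R^{3/2}\rho$.
- Its Hessian is $(R/\rho)$-Lipschitz. Indeed, its derivative in a unit direction $e$ is $\rho^{-1}\mathbb E[\nabla^2f(x+\rho\omega)\langle\omega,e\rangle]$.

Put $\lambda=R^{-30}$, so that $\lambda^2T=m$ and $\eta=R\lambda$. Write
$$
\nabla_t=\nabla\tilde f(x_t),\qquad \zeta_t=g_t-\nabla_t,\qquad X=\lambda\sum_t\mathbb E\|\nabla_t\|_P^2 .
$$
Then $\lambda\sum_t\mathbb E\|\nabla_t\|^2\le RX$.

The noise $\zeta_t$ is a sum of two uncorrelated terms. The first is the centered mean of $m$ conditionally independent uploads of norm at most $R$. The second is $\nabla f(x_t+\rho\omega)-\nabla_t$, whose $L^4$ norm is at most $CR^{3/2}\rho$. Hence
$$
\mathbb E\|\zeta_t\|^2\le\frac{2R^2}m,\qquad
\mathbb E\|\zeta_t\|^3\le\frac{CR^3}{m^{3/2}},\qquad
\lambda^2\sum_t\mathbb E\|P\zeta_t\|_D^2\le V_P+CR^{-34}.
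$$
Likewise, the probes have variance at most $v=2R^2/m'\le2R^{-26}$.

**Error terms.** Apply Lemma A.3(ii) with $q=p/R$ and $\gamma_t=\eta\|g_t\|\le R^2\lambda$. Then $G_tq=\lambda Pg_t$, and the left side of (6) equals $X$. We have
$$
\sum_t\mathbb E\gamma_t^2\le R^3\lambda X+2R^4\le2R^4(1+X).
$$
We now bound each term on the right side of (6).

1. Since $PDP\preceq R^2P$, the curvature term is at most $V_P/2+R^2\lambda X+CR^{-34}$.

2. The first part of $e_t$ contributes $wR\sum_t\mathbb E\gamma_t^2\le2R^{-6}(1+X)$.

3. For the second part of $e_t$, use $\gamma_t\le2\eta\max\{\|\nabla_t\|,\|\zeta_t\|\}$ and $M=R/\rho$:
$$
\sum_t\mathbb E\min\{M\gamma_t^3,R\gamma_t^2\}
\le C\sum_t\mathbb E\big[R\eta^2\|\nabla_t\|^2+M\eta^3\|\zeta_t\|^3\big]
\le CR^4\lambda X+\frac{CR^7\lambda}{\rho\sqrt m}.
$$
This is at most $CR^{-3}(1+X)$.

4. For the regret,
$$
\sum_t\mathbb E\gamma_t^2h_t^2\le3R^5\lambda X+3(v+R^6\lambda^2)\sum_t\mathbb E\gamma_t^2\le CR^{-22}(1+X).
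$$
By Jensen's inequality and Lemma A.2, the last term of (6) is at most $CR^{-4}(1+X)$.

Altogether,
$$
X\le\Delta+V_P/2+CR^{-3}(1+X).
$$
Since $\Delta\ge1/R$, this gives $X\le(1+CR^{-2})(\Delta+V_P/2)$.

**Removing the smoothing.** Note that $\lambda T=\sqrt{mT}$ and $\rho=R^{-5}(mT)^{-1/4}$. Minkowski's inequality gives
$$
\Big(\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_P^2\Big)^{1/2}\le\sqrt{\frac X{\lambda T}}+R^2\rho=\frac{\sqrt X+R^{-3}}{(mT)^{1/4}} .
$$
Finally, $N\le(1+4R^{-2})mT$. All relative corrections are $O(R^{-2})$, which proves the first claim for large $R$. For the second claim, apply the first to $\alpha P$ with $\alpha=\sqrt{2\Delta/V_P}$, and use $V_{\alpha P}=\alpha^2V_P$. ∎

## D Proof of Theorem 4.3

**Part (a).** We use the bounded-variance case of Theorem 3 of Arjevani et al. [13], in the following form. For positive $L,\Delta,\sigma$ and $N\ge C\sigma^2/(L\Delta)$, there is, in sufficiently high dimension, a distribution over $L$-smooth functions of gap at most $\Delta$, with unbiased gradient oracles of variance at most $\sigma^2$, such that every randomized $N$-query algorithm has
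$$
\mathbb E\|\nabla f(\hat x)\|\ge c(L\Delta\sigma^2/N)^{1/4}.
$$

For each layer $j$, draw an independent such problem with parameters $L_j$, $\sigma_j$ and
$$
\Delta_j=\Delta\,p_j^2L_j\sigma_j^2/V.
$$
Let $f$ be the direct sum of these problems. Its gap is at most $\sum_j\Delta_j=\Delta$.

An algorithm for $f$ yields an algorithm for any one layer, by simulating the other layers. The cited bound therefore holds in every layer. By Jensen's inequality,
$$
\big(\mathbb E\|\nabla f(\hat x)\|_{P(p)}\big)^2
\ge\sum_jp_j\big(\mathbb E\|\nabla_jf(\hat x)\|\big)^2
\ge c^2\sum_jp_j\sqrt{\frac{L_j\Delta_j\sigma_j^2}N}
=c^2\sqrt{\frac{\Delta V}N}.
$$

**Part (b).** Put $\theta=2/\sqrt{\kappa-1}\le1$. Let $\psi'$ be $1$-periodic, with one triangular bump per period, of base $\theta$ and area $1$, at a uniformly random offset. Set $\psi(0)=0$. Then $|\psi(u)-u|\le1$, and $|\psi''|\le4/\theta^2=\kappa-1$ almost everywhere.

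For $(x,y)\in\mathbb R^2$, define
$$
\Phi=\tfrac12(x-y)^2-x-y,\qquad f^{(1)}=\Phi+2\psi(y),\qquad f^{(2)}=\Phi+2\psi(x).
$$
With $u=x-y$,
$$
f^{(1)}=\tfrac12u^2-u+2(\psi(y)-y)\ge-\tfrac52,
$$
so the gap at the origin is at most $5/2$. Since $0\preceq\nabla^2\Phi\preceq2I$, the function $f^{(1)}$ has smoothness matrix $\operatorname{diag}(2,2\kappa)$. The statements for $f^{(2)}$ are symmetric.

Choose $i\in\{1,2\}$ uniformly, and first run the algorithm on $\Phi$. Its queries and its output $\hat x$ are then independent of $i$ and of the offset. Since $\partial_1\Phi+\partial_2\Phi=-2$, we have $|\partial_i\Phi(\hat x)|\ge1$ with probability at least $1/2$.

The algorithm makes at most $1/(4\theta)$ queries. With probability at least $3/4$, none of them meets a bump of $f^{(i)}$, and then its run on $f^{(i)}$ is identical.

Since $\partial_if^{(i)}=\partial_i\Phi$, the run on $f^{(i)}$ has $\|\nabla f^{(i)}(\hat x)\|_{D^{-1}}\ge1/\sqrt2$ with probability at least $1/4$. Some fixed choice of $i$ and of the offset therefore gives
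$$
\mathbb E\|\nabla f^{(i)}(\hat x)\|_{D^{-1}}\ge\frac1{4\sqrt2}.
$$
Squaring proves the claim. ∎
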